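# On the Complexity of Distributionally Robust Disjunctive Programs with a Fixed Number of Stages, State Variables and Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage distributionally robust disjunctive programs (DR-DPs) with a fixed number of stages, of bounded state variables and of uncertain right-hand-side parameters. The numbers of recourse variables, constraints, scenarios and terms of the disjunctive normal form are arbitrary. The first stage may be mixed-integer, and complete recourse is not assumed. In this setting we prove three results. First, the robust problem is solvable exactly in polynomial time, even if the right-hand sides of its uncertainty polytopes depend affinely on earlier decisions. Second, for nonnegative costs there is a fully polynomial-time approximation scheme. It covers every ambiguity polytope on a finite support, as well as piecewise linear moment sets and type-1 Wasserstein balls ($\ell_1$ or $\ell_\infty$ norm) on a polytope. Third, we classify the finitely supported ambiguity polytopes. Under the Exponential Time Hypothesis, the exponent of the best exact two-stage algorithm is $\Theta(\kappa)$, where $\kappa$ is the largest support size of an extreme distribution. The algorithms rest on a quantifier elimination theorem for disjunctive sets that never projects out the recourse variables.

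*Keywords:* disjunctive programming, distributionally robust optimization, multistage robust optimization, quantifier elimination, reverse convex program

## 1. Introduction

A disjunctive program optimizes a linear function over a set built from linear systems by the operations "and" ($\wedge$) and "or" ($\vee$) (Balas, 1998). Bansal and Mehrotra (2019) placed such a program in the second stage of a distributionally robust model. They developed decomposition algorithms for a binary first stage, a finite support and relatively complete recourse. Their convexification of the second stage relies on a binary vector being a vertex of the cube. In this paper, we allow general first-stage variables, continuous supports and several stages. We ask when the problem can be solved in polynomial time, and how the answer depends on the ambiguity set.

States $x_t\in\mathbb R^p$ and uncertain vectors $\xi_t\in\mathbb R^d$ alternate for $t=1,\dots,T$. We write $u_t=(x_1,\xi_1,\dots,x_t,\xi_t)$ for the history. The total cost of a complete history is

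$$\mathcal Q(u_T):=\min\Big\{g^\top y:\ \bigvee_{h\in H}\big(W^hy\ge r^h-B^hu_T\big),\ y\in\mathbb R^q\Big\},\tag{1}$$

with value $+\infty$ if (1) is infeasible. The DR-DP asks for $z^*:=\mathcal V_0$ and an optimal $x_1$, where $\mathcal V_T:=\mathcal Q$ and

$$\mathcal R_t(u_{t-1},x_t):=\sup_{P\in\mathfrak P_t}\mathbb E_P\big[\mathcal V_t(u_{t-1},x_t,\xi_t)\big],\qquad \mathcal V_{t-1}(u_{t-1}):=\min_{x_t\in X_t}\mathcal R_t(u_{t-1},x_t).\tag{2}$$

The two-stage problem is the case $T=1$. Costs, constraints and disjunctions of earlier stages can be collected in (1), and so can any number of continuous variables that are local to one stage. For fixed $T$, this enlarges the input only polynomially. Thus $p$ counts only the variables that link stages.

A *lifted polyhedron* is a set $\{u:Eu+Wy\ge r\text{ for some }y\}$ given by rational data $E,W,r$, with $y$ of any dimension. Let $\Delta_N$ be the probability simplex in $\mathbb R^N$. All data are rational, and $L$ denotes their encoding length. We assume that

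1. Each $X_t$ is a nonempty bounded lifted polyhedron, except that $X_1$ may also have integrality restrictions.
2. None of the $|H|$ linear programs in (1) is unbounded.
3. Each ambiguity set $\mathfrak P_t$ has one of the following two types.

**Type R (robust).** The set contains all distributions on a finite union of polytopes $\{\xi:A\xi\le b(u_{t-1},x_t)\}$ with $b$ affine. These polytopes are given without auxiliary variables and are nonempty for every history that can occur.

**Type G (general).** We are given points $v_1,\dots,v_N\in\mathbb R^d$, a nonempty lifted polyhedron $\mathfrak P^0\subseteq\Delta_N$, and a family $\Sigma$ of subsets of $\{1,\dots,N\}$. The family contains all singletons, and its members have at most $d+1$ elements. Let $\Lambda$ be the set of $\lambda\in\Delta_N$ supported within a member of $\Sigma$, and let $v(\lambda)=\sum_j\lambda_jv_j$. The ambiguity set consists of the laws of $v(\lambda)$ for all random vectors $\lambda\in\Lambda$ with $\mathbb E[\lambda]\in\mathfrak P^0$. We delete every index $j$ with $\mu_j=0$ for all $\mu\in\mathfrak P^0$, which does not change this set.

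A history is *admissible* if each $x_t$ lies in $X_t$ and each $\xi_t$ lies in the union of polytopes, or in $v(\Lambda)$, of its stage. On admissible histories the functions in (2) are bounded below and lower semicontinuous. This follows from Fatou's lemma and the continuity of a nonempty polytope in its right-hand side. Hence the minima in (2) are attained.

Type G is a polyhedral form of the event-wise ambiguity sets of Chen et al. (2020). For fixed $d$, the following sets can be put in this form in polynomial time.

1) *Finite support.* Take distinct $v_j$ and let $\Sigma$ consist of the singletons. Then $\mathfrak P^0$ is an arbitrary ambiguity polytope on $N$ scenarios. A term of (1) may contain the equation $\xi_t=v_j$, so every scenario may have its own matrices and costs, as in Bansal and Mehrotra (2019).

2) *Moment sets.* For bounds on the expectations of continuous piecewise linear functions on a polytope, use a triangulation on whose simplices these functions are affine.

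3) *Wasserstein balls.* For a type-1 ball on a polytope, with the $\ell_1$ or $\ell_\infty$ norm and an empirical center, use one triangulation per sample, on whose simplices the distance to that sample is affine. The set $\mathfrak P^0$ fixes the mass of each triangulation and bounds the transport cost.

For a finite support, the *sparsity* $\kappa$ is the largest number of positive entries of a vertex of $\mathfrak P^0$. The full simplex has $\kappa=1$, and bounds on $s$ moments give $\kappa\le s+1$. A distribution with full support, or a sufficiently small ball around it, has $\kappa=N$.

For fixed $T,p,d$, and under Assumptions 1–3, we prove the following.

- The DR-DP is solvable exactly in polynomial time if each ambiguity set has type R, or has finite support and bounded sparsity (Theorem 4).
- If costs are nonnegative, there is a fully polynomial-time approximation scheme (FPTAS) for all ambiguity sets of types R and G (Theorem 5).
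- Exact solution is NP-hard already for $T=p=d=1$, both for one known distribution and for one mean constraint on an interval (Theorem 6).
- Under the Exponential Time Hypothesis (ETH), the two-stage problem over a class of finitely supported ambiguity sets is polynomial if and only if the sparsity is bounded on the class (Theorem 7).

### 1.1 Motivation and earlier work

Recourse models are often large, while few quantities link the stages and few factors drive the uncertainty. With convex recourse this structure is easy to use, since a worst-case scenario can be found among the vertices of the support. With disjunctive recourse that is false. The closest earlier results are the following.

1) *All dimensions fixed.* If $q$ is fixed too, robust problems can be solved by quantifier elimination over the reals (Basu et al., 1996). Cardinal et al. (2025) give polynomial algorithms for finite adaptability with fixed numbers of policies, decision variables and uncertain parameters. Buchheim (2026) treats stochastic linear programs with a fixed number of random parameters and second-stage constraints. In our setting the recourse variables cannot be eliminated, because a linear program with one parameter can have exponentially many breakpoints (Murty, 1980).

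2) *Few terms.* Finite adaptability (Bertsimas and Caramanis, 2010) asks for a cover of the uncertainty polytope by convex sets. For right-hand-side uncertainty and at most three policies, Kedad-Sidhoum et al. (2023) reduce it to linear programs whose number is exponential in the numbers of vertices and edges. Their first stage has arbitrary dimension. Like them, we certify a cover through points common to several of its sets, an idea also used for sensor networks (de Silva and Ghrist, 2006).

3) *Reverse convex programs.* The scenarios not covered by any term form a reverse convex set. Ueing (1972) showed how to optimize over such sets through convex programs; see also Hillestad and Jacobsen (1980). This addresses a single quantifier, with the earlier decisions held fixed.

Our main tool, Theorem 3, optimizes in polynomial time over sets defined from lifted polyhedra by $\wedge$, $\vee$, $\exists$ and $\forall$. The quantifiers range over explicit polytopes, and the nesting depth and the dimension, not counting auxiliary variables, are fixed. To our knowledge this theorem and the four results above are new.

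**Remark 1.** *None of $p,d,T$ can be left unrestricted, even for deciding whether $z^*<\infty$. If $p$ is unrestricted, take $x_1$ binary and let each scenario impose a clause. If $d$ or $T$ is unrestricted, let the uncertain coordinates range over $[0,1]$, and let the terms be boxes with sides $[0,\frac12]$, $[\frac12,1]$ or $[0,1]$. These are the satisfiability and tautology problems. See Poss et al. (2026) for the complexity of robust problems in unrestricted dimension.*

### 1.2 An illustrative example

**Example 1.** *A generator has a semi-continuous output $y\in[0,1]\cup[2,3]$. A storage unit of capacity $x\in[0,1]$ must absorb the mismatch with the demand, so $|y-\xi|\le x$. We seek the smallest $x$ that is feasible for every $\xi\in[0,3]$. The two terms serve the demands*

$$C_1=[0,1+x],\qquad C_2=[2-x,3].$$

*Checking only the extreme demands gives $x=0$, and so does convexifying the second stage. The true optimum is $x=1/2$. Indeed, $C_1$ and $C_2$ cover $[0,3]$ exactly when they meet. Thus the requirement "every scenario is served by some term" becomes "some scenario is served by both terms". The latter is a linear system in $x$, $\xi$ and two copies of $y$.* □

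### 1.3 Organization of this paper

Section 2 collects the known facts that we use. Section 3 develops quantifier elimination and optimization for disjunctive sets. Section 4 applies them to DR-DPs. Section 5 gives the hardness results and the classification of ambiguity sets. Section 6 concludes.

## 2. Necessary Background on Convexity

Throughout this section, $\mathbb M$ is the set of points of $\mathbb R^k$ that are integral in a given, possibly empty, set of coordinates.

### 2.1 Helly numbers and lexicographic minima

**Theorem 1** (Helly; Hoffman (1979); Averkov and Weismantel (2012))**.** *If finitely many convex sets have no common point in $\mathbb M$, then some subfamily of at most $2^k$ of them has none. For $\mathbb M=\mathbb R^k$, the bound is $k+1$.*

Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time (Lenstra, 1983). Also, a lifted polyhedron of size $L$ has a description without auxiliary variables whose coefficients are integers of absolute value at most $2^{\mathrm{poly}(L)}$ (Schrijver, 1986, Theorem 10.2). We use only this bound and never compute the description.

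Let $B\subseteq\mathbb R^k$ be a bounded lifted polyhedron and $\mathcal C=(C_1,\dots,C_M)$ a family of lifted polyhedra. Let $\mathrm{Lex}(B\cap\mathbb M,\mathcal C)$ consist of the lexicographically smallest points of all nonempty sets

$$B\cap\mathbb M\cap\bigcap_{i\in I}C_i,\qquad I\subseteq\{1,\dots,M\}.$$

The next lemma is a standard argument (Matoušek, 2002, Section 8.1).

**Lemma 1.** *For fixed $k$, the set $\mathrm{Lex}(B\cap\mathbb M,\mathcal C)$ can be computed in polynomial time.*

*Proof.* Let $w$ be the point belonging to $I$. The convex sets $B\cap\{\xi:\xi<_{\rm lex}w\}$ and $C_i$, $i\in I$, have no common point in $\mathbb M$. By Theorem 1, $w$ also belongs to some $I'\subseteq I$ with $|I'|\le2^k$. There are polynomially many index sets of this size, and each requires $k$ mixed-integer linear programs. □

### 2.2 Duality for worst-case expectations

For an ambiguity set of type G, put $\rho(\alpha)=\max\{\alpha^\top\mu:\mu\in\mathfrak P^0\}$. Let $\beta>0$ satisfy $\max\{\mu_j:\mu\in\mathfrak P^0\}\ge\beta$ for all $j$. We need the following case of moment duality (see Shapiro, 2001).

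**Lemma 2.** *Let $\phi:\Lambda\to[0,\infty]$ be measurable. Then*

$$\sup\big\{\mathbb E[\phi(\lambda)]:\mathbb E[\lambda]\in\mathfrak P^0\big\}=\min\big\{\rho(\alpha):\alpha^\top\lambda\ge\phi(\lambda)\text{ for all }\lambda\in\Lambda\big\},$$

*where $\min\emptyset=\infty$. Every feasible $\alpha$ satisfies $0\le\alpha_j\le\rho(\alpha)/\beta$. In particular, the common value lies between $\beta\sup\phi$ and $\sup\phi$.*

*Proof.* The inequality "$\le$" is clear. Suppose that the left side is $z<\infty$. Consider the set of real pairs $(\mathbb E[\lambda],s)$ with $\lambda$ random in $\Lambda$ and $s\le\mathbb E[\phi(\lambda)]$. It is convex, contains $\Delta_N\times(-\infty,0]$, and misses $\mathfrak P^0\times(z,\infty)$.

Separating within $\mathrm{aff}(\Delta_N)\times\mathbb R$ gives $(\alpha,\gamma)\ne0$ such that $\alpha^\top\mu-\gamma s$ is nonnegative on the first set and nonpositive on the second. Hence $\alpha\ge0$ and $\gamma\ge0$. Since $\mathfrak P^0$ contains a strictly positive vector, $\gamma\ne0$. After scaling to $\gamma=1$, the vector $\alpha$ is feasible and $\rho(\alpha)\le z$.

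Every feasible $\alpha$ is nonnegative, because $\Lambda$ contains the unit vectors. Therefore $\rho(\alpha)\ge\beta\max_j\alpha_j\ge\beta\sup\phi$. □

## 3. Quantified Disjunctive Sets

We do not maintain a disjunctive normal form. We keep only a list of polyhedra from which a set can be built, together with a membership test.

**Definition 1.** *For a finite family $\mathcal D$ of polyhedra in $\mathbb R^n$, write $u\preceq_{\mathcal D}u'$ if every member of $\mathcal D$ that contains $u$ also contains $u'$. The family* generates *$S\subseteq\mathbb R^n$ if $u\in S$ and $u\preceq_{\mathcal D}u'$ imply $u'\in S$.*

Equivalently, $S$ is a union of intersections of members of $\mathcal D$. In particular, $S$ is closed.

**Definition 2.** *A* range *is a polyhedron*

$$\Gamma=\{(u,\xi)\in\mathbb R^n\times\mathbb R^k:\ a_j^\top\xi\le b_j(u),\ j=1,\dots,m\},$$

*given explicitly by rational vectors $a_j$ and rational affine functions $b_j$, whose slices $\Gamma(u)=\{\xi:(u,\xi)\in\Gamma\}$ are bounded. For $S\subseteq\mathbb R^n\times\mathbb R^k$ with slices $S(u)$, let*

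$$S^\exists=\{u:\Gamma(u)\cap S(u)\ne\emptyset\},\qquad S^\forall=\{u:\emptyset\ne\Gamma(u)\subseteq S(u)\}.$$

### 3.1 Eliminating a quantifier

One family generates both $S^\exists$ and $S^\forall$, however $S$ is built from its generators. The map in the proof is an explicit form of the carrier construction behind the nerve theorem (Björner, 1995).

**Theorem 2** (Elimination Result)**.** *Let $\mathcal D=(D_1,\dots,D_M)$ generate $S\subseteq\mathbb R^n\times\mathbb R^k$, and let $\Gamma$ be a range. Put $D_{M+j}=\{(u,\xi):a_j^\top\xi=b_j(u)\}$ for $j=1,\dots,m$. Then $S^\exists$ and $S^\forall$ are both generated by*

$$\mathcal D'=\Big\{\mathrm{Proj}_u\Big(\Gamma\cap\bigcap_{i\in I}D_i\Big):\ I\subseteq\{1,\dots,M+m\},\ |I|\le k+1\Big\}.\tag{3}$$

*Proof.* Let $u\preceq_{\mathcal D'}u'$ and $\Gamma(u)\ne\emptyset$. For $i\le M+m$, put $C_i=\Gamma(u)\cap D_i(u)$, and put $C_I=\Gamma(u)\cap\bigcap_{i\in I}C_i$. Define $C'_i$ and $C'_I$ in the same way at $u'$. Then

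$$C_I\ne\emptyset\ \Longrightarrow\ C'_I\ne\emptyset.\tag{4}$$

For $|I|\le k+1$ this is the hypothesis, and for larger $I$ it follows from Helly's theorem. Choose $w_I\in C'_I$ whenever $C_I\ne\emptyset$.

We first construct a continuous map $f:\Gamma(u)\to\Gamma(u')$ with $f(C_i)\subseteq C'_i$ for all $i$. Let

$$I(\xi,s)=\{i:\mathrm{dist}(\xi,C_i)\le s\},$$

where the distance to the empty set is infinite. If $C_I=\emptyset$, then $\max_{i\in I}\mathrm{dist}(\xi,C_i)$ is bounded away from zero on the compact set $\Gamma(u)$. Hence there is $\eta>0$ such that $C_{I(\xi,s)}\ne\emptyset$ for all $\xi\in\Gamma(u)$ and $0\le s\le\eta$. Define

$$f(\xi)=\frac1\eta\int_0^\eta w_{I(\xi,s)}\,ds\ \in\ \Gamma(u').$$

The sets $I(\xi,s)$ and $I(\bar\xi,s)$ differ only for $s$ in a set of measure at most $(M+m)\|\xi-\bar\xi\|$, so $f$ is continuous. If $\xi\in C_i$, then $i\in I(\xi,s)$ for all $s\ge 0$. In that case $f(\xi)$ is a convex combination of points of $C'_i$, as required.

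Next we show that $f$ is onto. Fix $\xi'\in\Gamma(u')$, and let $\Pi$ be the Euclidean projection onto $\Gamma(u)$. By Brouwer's theorem, some $\xi\in\Gamma(u)$ satisfies $\xi=\Pi(\xi+e)$ with $e=\xi'-f(\xi)$. Thus $e$ lies in the normal cone of $\Gamma(u)$ at $\xi$:

$$e=\sum_{j\in J}c_ja_j,\qquad c_j\ge0,\qquad J=\{j:a_j^\top\xi=b_j(u)\}.$$

For $j\in J$ we have $\xi\in C_{M+j}$, and so $a_j^\top f(\xi)=b_j(u')\ge a_j^\top\xi'$. Hence $a_j^\top e\le0$. It follows that $\|e\|^2=\sum_{j\in J}c_ja_j^\top e\le0$, that is, $f(\xi)=\xi'$.

By construction, $(u,\xi)\preceq_{\mathcal D}(u',f(\xi))$ for every $\xi\in\Gamma(u)$. So $f$ maps $\Gamma(u)\cap S(u)$ into $\Gamma(u')\cap S(u')$. Therefore $u\in S^\exists$ implies $u'\in S^\exists$. Since $f$ is onto, $u\in S^\forall$ implies $u'\in S^\forall$. □

If the $D_i$ are lifted polyhedra, each member of (3) is written down by joining at most $k+1$ systems to $\Gamma$ and declaring $\xi$ auxiliary.

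### 3.2 Testing a universal quantifier

Lemma 1 supplies test points that lie in as many sets as possible. A universal quantifier needs test points that lie in as few as possible. We obtain them from the reversal argument of Ueing (1972).

**Lemma 3.** *Fix $k$. Let $\Xi=\{\xi\in\mathbb R^k:a_j^\top\xi\le b_j,\ j=1,\dots,m\}$ be a nonempty rational polytope, and let $\mathcal C$ be a family of lifted polyhedra in $\mathbb R^k$. In polynomial time, one can compute a set $\mathrm{Test}(\Xi,\mathcal C)\subseteq\Xi$ such that every $\xi\in\Xi$ satisfies $w\preceq_{\mathcal C}\xi$ for some $w\in\mathrm{Test}(\Xi,\mathcal C)$.*

*Proof.* Discard the empty members of $\mathcal C$, and call the others $C_1,\dots,C_M$. Compute an integer $A\ge1$ of polynomial size such that $\Xi$ and all $C_i$ have descriptions by integer inequalities with entries at most $A$ in absolute value. Put

$$\eta=\frac1{k\,(k+1)!\,A^{k+2}},\qquad g_i(\xi)=\min_{c\in C_i}\|\xi-c\|_\infty .$$

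Let $\mathcal C^\eta$ consist of the lifted polyhedra $\{g_i\le\eta\}=C_i+[-\eta,\eta]^k$ and the hyperplanes $\{a_j^\top\xi=b_j\}$. We take $\mathrm{Test}(\Xi,\mathcal C)=\mathrm{Lex}(\Xi,\mathcal C^\eta)$, which Lemma 1 computes.

Fix $\xi\in\Xi$ and let $J=\{i:\xi\notin C_i\}$. We claim that the compact set

$$U=\{w\in\Xi:g_i(w)\ge\eta\text{ for all }i\in J\}$$

is nonempty. This is clear if $J=\emptyset$. Otherwise, for each $i\in J$ choose an inequality $c_i^\top w\le\gamma_i$ of $C_i$ that $\xi$ violates. The linear program

$$\max\{s:\ w\in\Xi,\ c_i^\top w-\gamma_i\ge s\ \ (i\in J)\}$$

has a positive value, attained at a vertex. By Cramer's rule this value is at least $1/((k+1)!A^{k+1})$. Since $\|c_i\|_1\le kA$, the optimal $w$ lies in $U$.

Now let $w$ be the lexicographically *largest* point of $U$. It lies in no $C_i$ with $i\in J$, so $w\preceq_{\mathcal C}\xi$. It remains to show that $w\in\mathrm{Lex}(\Xi,\mathcal C^\eta)$.

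Let $I=\{i\in J:g_i(w)=\eta\}$. Let $G$ be the intersection of $\Xi$, the sets $\{g_i\le\eta\}$ with $i\in I$, and those hyperplanes $\{a_j^\top\xi=b_j\}$ that contain $w$. Then $w\in G$. Take any $w'\in G$ and put $w_s=w+s(w-w')$ for small $s>0$.

The constraints of $\Xi$ that are tight at $w$ remain tight at $w_s$, so $w_s\in\Xi$. For $i\in I$, convexity gives

$$g_i(w_s)\ge g_i(w)+s\big(g_i(w)-g_i(w')\big)\ge\eta .$$

For $i\in J\setminus I$, continuity gives $g_i(w_s)>\eta$. Thus $w_s\in U$, so $w_s\le_{\rm lex}w$, and hence $w\le_{\rm lex}w'$. This shows that $w$ is the lexicographically *smallest* point of $G$. □

**Example 1 (continued).** *The member of (3) obtained from both terms is $\{x\ge1/2\}$. For a given $x<1/2$, Lemma 3 produces the test scenario $2-x-\eta$, the left endpoint of the enlarged interval $C_2$. Neither term serves it.* □

### 3.3 Optimization over quantified disjunctive sets

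**Definition 3.** *A* formula *of depth $0$ is a lifted polyhedron. From formulas $S_0,S_1,S_2,\dots$ of depth at most $\ell$, we obtain formulas of depth at most $\ell+1$ in two ways.*

*(i) A* monotone combination *is a set $\{u:\Phi(\{i:\varphi_i(u)\in S_i\})=1\}$. Here the $\varphi_i$ are rational affine maps, and $\Phi$ is a nondecreasing $0/1$-valued set function that can be evaluated in polynomial time.*

*(ii) A* quantification *is a set $S_0^\exists$ or $S_0^\forall$ with respect to some range.*

*The* width *of a formula is the largest dimension of a space containing one of its constituent sets. Auxiliary variables are not counted.*

Conjunctions and disjunctions with any number of operands are monotone combinations.

**Algorithm 1** MEMBER$(S,u)$

1. If $S$ is a lifted polyhedron, decide whether $u\in S$ by linear programming and return the answer.
2. If $S$ is a monotone combination, call MEMBER$(S_i,\varphi_i(u))$ for all $i$ and return the value of $\Phi$.
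3. Otherwise, $S$ is $S_0^\exists$ or $S_0^\forall$. If $\Gamma(u)=\emptyset$, return "no".
4. Compute a generating family of $S_0$, and let $\mathcal C$ be the family of its slices at $u$.
5. If $S=S_0^\exists$, return whether MEMBER$(S_0,(u,w))$ holds for some $w\in\mathrm{Lex}(\Gamma(u),\mathcal C)$.
6. If $S=S_0^\forall$, return whether MEMBER$(S_0,(u,w))$ holds for all $w\in\mathrm{Test}(\Gamma(u),\mathcal C)$.

**Theorem 3** (Optimization Result)**.** *For formulas $S\subseteq\mathbb R^n$ of fixed depth and width, each of the following can be done in polynomial time:*

*(a) compute a family of lifted polyhedra that generates $S$;*

*(b) decide whether a given rational point lies in $S$;*

*(c) given a bounded lifted polyhedron $B$ and integrality restrictions $\mathbb M$, find the lexicographically smallest point of $S\cap B\cap\mathbb M$, or report that this set is empty.*

*Proof.* We prove (a) and (b) by induction on the depth. Depth $0$ is immediate.

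(a) A monotone combination is generated by the preimages under the $\varphi_i$ of the generators of the $S_i$. A quantification is generated by (3). Since the width is fixed, each step increases the total size polynomially.

(b) We use Algorithm 1. Only Lines 5 and 6 need justification. Suppose that $\xi\in\Gamma(u)\cap S_0(u)$. Let $w$ be the lexicographically smallest point of the intersection of $\Gamma(u)$ with the members of $\mathcal C$ that contain $\xi$. Then $\xi\preceq_{\mathcal C}w$, so $w\in S_0(u)$. Hence Line 5 is correct.

Suppose that all test points in Line 6 lie in $S_0(u)$. Every $\xi\in\Gamma(u)$ satisfies $w\preceq_{\mathcal C}\xi$ for one of them, so $\xi\in S_0(u)$. Hence Line 6 is correct.

By Lemmas 1 and 3, each call makes polynomially many recursive calls, at points of polynomial size. The recursion has fixed depth.

(c) Let $\mathcal D$ be the family from (a), and let $u\in S\cap B\cap\mathbb M$. Intersect $B\cap\mathbb M$ with the members of $\mathcal D$ that contain $u$. The lexicographically smallest point $w$ of this set satisfies $u\preceq_{\mathcal D}w$ and $w\le_{\rm lex}u$. In particular, $w\in S$. It therefore suffices to apply (b) to all points of $\mathrm{Lex}(B\cap\mathbb M,\mathcal D)$ and return the smallest one accepted. □

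## 4. Algorithms for DR-DPs

We say that a function $\phi$ *has a formula* if some formula agrees with $\{(u,\theta):\phi(u)\le\theta\}$ at all admissible arguments $u$. We require this formula to have fixed depth and width and to be constructible in polynomial time. For example, $\mathcal Q$ has a formula: its epigraph is a union of $|H|$ lifted polyhedra.

### 4.1 Exact algorithm for robust and sparse ambiguity sets

**Theorem 4** (Exact Result)**.** *Fix $T,p,d$ and $\kappa_0$. Suppose that Assumptions 1–3 hold, and that every ambiguity set either has type R or has finite support and sparsity at most $\kappa_0$. Then in polynomial time one can decide whether $z^*<\infty$ and, if so, compute $z^*$ and an optimal $x_1$.*

*For $T=1$ and a finite support of any sparsity $\kappa$, this takes time $L^{O(\kappa)}$, where the implied constant depends only on $p$.*

*Proof.* Admissible histories lie in a box whose bounds have polynomial size. Every finite value of $\mathcal Q$ equals $\pi^\top(r^h-B^hu_T)$ for a basic dual solution $\pi$ of some term. We can therefore compute a number $R$ such that all finite values of $\mathcal Q$ on admissible histories lie in $[-R,R]$. The same then holds for every $\mathcal V_t$ and $\mathcal R_t$.

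We proceed backwards from $\mathcal V_T=\mathcal Q$. Suppose that $\mathcal V_t$ has a formula, and write $u=(u_{t-1},x_t)$.

If $\mathfrak P_t$ has type R with polytopes $\Xi^1(u),\Xi^2(u),\dots$, then $\mathcal R_t(u)\le\theta$ is equivalent to

$$\bigwedge_i\ \forall\xi\in\Xi^i(u):\quad\mathcal V_t(u,\xi)\le\theta.\tag{5}$$

Suppose instead that the support is finite. For $\sigma\subseteq\{1,\dots,N\}$, let $\mathfrak P^0_\sigma$ consist of the members of $\mathfrak P^0$ supported within $\sigma$. We claim that $\mathcal R_t(u)\le\theta$ is equivalent to

$$\bigwedge_{|\sigma|\le\kappa_0,\ \mathfrak P^0_\sigma\ne\emptyset}\ \exists\tau\in[-R,R]^\sigma:\quad\Big(\max_{\mu\in\mathfrak P^0_\sigma}\sum_{j\in\sigma}\mu_j\tau_j\le\theta\Big)\wedge\bigwedge_{j\in\sigma}\big(\mathcal V_t(u,v_j)\le\tau_j\big).\tag{6}$$

If $\mathcal R_t(u)\le\theta$, then every $\mathcal V_t(u,v_j)$ is finite, because each scenario has positive probability under some distribution. We may then take $\tau_j=\mathcal V_t(u,v_j)$. Conversely, (6) bounds the expectation by $\theta$ at every vertex of $\mathfrak P^0$, and hence on all of $\mathfrak P^0$. The first condition in (6) is a lifted polyhedron in $(\tau,\theta)$ by linear programming duality. So $\mathcal R_t$ has a formula in both cases.

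For $t\ge2$, the condition $\mathcal V_{t-1}(u_{t-1})\le\theta$ is equivalent to

$$\exists x_t:\quad(x_t\in X_t)\wedge\big(\mathcal R_t(u_{t-1},x_t)\le\theta\big),\tag{7}$$

where the range is a box containing $X_t$. Each stage adds a constant to the depth, so $\mathcal R_1$ has a formula. We finish by applying Theorem 3(c) to $(\theta,x_1)\in[-R,R]\times X_1$, with $\theta$ as the first coordinate.

For the last assertion, use (6) with $\kappa_0=\kappa$. For each $\sigma$, enumerate the $|H|^{|\sigma|}$ ways to choose one term for each $j\in\sigma$, and treat $\tau$ as auxiliary. This gives a single monotone combination of lifted polyhedra in $\mathbb R^{p+1}$, of total size $L^{O(\kappa)}$. Theorem 3(c) applies with depth $1$ and width $p+1$. □

### 4.2 Approximation scheme for general ambiguity sets

The dual vector $\alpha$ in Lemma 2 has too many coordinates to be quantified. However, each simplex of $\Sigma$ involves at most $d+1$ of them. We round these to a geometric grid, as is done for approximate Pareto sets (Papadimitriou and Yannakakis, 2000). The coupling between simplices is then handled by the monotone function $\Phi$.

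**Theorem 5** (Approximation Result)**.** *Fix $T,p,d$. Suppose that Assumptions 1–3 hold and that $\mathcal Q\ge0$ on admissible histories. Let $0<\epsilon\le1$. In time polynomial in $L$ and $1/\epsilon$, one can decide whether $z^*<\infty$ and, if so, compute $\hat x_1\in X_1$ and $\hat z$ with*

$$z^*\le\mathcal R_1(\hat x_1)\le\hat z\le(1+\epsilon)z^*.$$

*Proof.* We may assume that $1/\epsilon$ is an integer. By linear programming, compute a number $\beta\in(0,1]$ of polynomial size that satisfies the condition in Section 2.2 for all stages of type G.

*The grid.* Replace every ambiguity set of type G by the set of all distributions on $v(\Lambda)$. This set has type R, since inequality descriptions of its simplices can be computed for fixed $d$. Theorem 4 solves the resulting problem; let $\bar z$ be its value. Applying Lemma 2 stage by stage gives

$$\beta^T\bar z\le z^*\le\bar z.$$

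If $\bar z=\infty$, then $z^*=\infty$. If $\bar z=0$, the robust solution is optimal. Assume from now on that $0<\bar z<\infty$, and put

$$\delta=\frac{\epsilon}{8T},\qquad\theta_0=\delta\beta^T\bar z,\qquad G(s)=(1+\delta)s+\theta_0.$$

For $s\ge z^*$ we have $G(s)\le(1+2\delta)s$. Writing $G^r$ for the $r$-th iterate, we get

$$G^{2T}(s)\le(1+\epsilon)s\qquad\text{for all }s\ge z^*.\tag{8}$$

Let $\Theta$ consist of the numbers $\theta_0(1+\delta)^i$, $i=0,1,\dots$, up to the first one that is at least $2\bar z\beta^{-T}$. Its cardinality and encoding length are polynomial in $L$ and $1/\epsilon$. Let $\lceil s\rceil_\Theta$ be the least element of $\Theta$ that is at least $s$, or $\infty$ if there is none. Then $\lceil s\rceil_\Theta\le G(s)$ for $0\le s\le\max\Theta$.

*The rounded recursion.* Put $\hat{\mathcal V}_T=\mathcal Q$ and $\hat{\mathcal V}_{t-1}=\min_{x_t\in X_t}\hat{\mathcal R}_t$. For a stage of type R, let $\hat{\mathcal R}_t$ be the supremum of $\hat{\mathcal V}_t$ over the support. For a stage of type G, with $u=(u_{t-1},x_t)$ and $\sigma\in\Sigma$, define

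$$A_\sigma(u)=\big\{a\in\Theta^\sigma:\ \hat{\mathcal V}_t(u,v(\lambda))\le a^\top\lambda\ \text{ for every probability vector $\lambda$ on }\sigma\big\},$$

$$\hat{\mathcal R}_t(u)=\Big\lceil\min\big\{\rho(\alpha):\ (\alpha_j)_{j\in\sigma}\in\mathrm{conv}\,A_\sigma(u)\ \text{ for all }\sigma\in\Sigma\big\}\Big\rceil_\Theta .\tag{9}$$

All these functions have formulas, constructible in time polynomial in $L$ and $1/\epsilon$. To see this, suppose that $\hat{\mathcal V}_t$ has one. Each condition "$a\in A_\sigma(u)$" is a universal quantification over at most $d+1$ variables, and there are at most $|\Sigma||\Theta|^{d+1}$ such conditions.

Given arbitrary subsets $A_\sigma\subseteq\Theta^\sigma$, the minimum in (9) is a linear program of polynomial size once $\rho$ is dualized. Its value cannot increase when the subsets grow. Hence "$\hat{\mathcal R}_t(u)\le\theta$" is a monotone combination of the conditions "$a\in A_\sigma(u)$" and the conditions "$\theta\ge\theta'$", $\theta'\in\Theta$.

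Stages of type R and minimizations are handled by (5) and (7). The minima are attained because formulas define closed sets.

*Lower estimate.* Suppose that $\hat{\mathcal V}_t\ge\mathcal V_t$. Every $\alpha$ feasible in (9) then satisfies $\alpha^\top\lambda\ge\mathcal V_t(u,v(\lambda))$ on $\Lambda$, so $\hat{\mathcal R}_t\ge\mathcal R_t$ by Lemma 2. For type R the same inequality is immediate. By induction, $\hat{\mathcal R}_1\ge\mathcal R_1$.

*Upper estimate.* We show by backward induction that, on admissible histories,

$$\mathcal V_t\le\bar z\beta^{-t}\quad\Longrightarrow\quad\hat{\mathcal V}_t\le G^{2(T-t)}(\mathcal V_t).\tag{10}$$

This is trivial for $t=T$. Assume it for some $t\ge1$, and put $r=2(T-t)$. Suppose that $\mathcal V_{t-1}(u_{t-1})\le\bar z\beta^{1-t}$. Let $x_t$ be a minimizer in (2), and let $u=(u_{t-1},x_t)$. It suffices to prove $\hat{\mathcal R}_t(u)\le G^{r+2}(\mathcal R_t(u))$.

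For type R, we have $\mathcal V_t\le\mathcal R_t(u)\le\bar z\beta^{-t}$ on the support. So (10) gives $\hat{\mathcal R}_t(u)\le G^r(\mathcal R_t(u))$, which is enough.

For type G, let $\alpha$ be optimal in Lemma 2 for $\phi(\lambda)=\mathcal V_t(u,v(\lambda))$. Then $\rho(\alpha)=\mathcal R_t(u)$ and $0\le\alpha_j\le\bar z\beta^{-t}$. Thus (10) applies at every $\lambda\in\Lambda$. Since $G$ is affine and increasing,

$$\hat{\mathcal V}_t(u,v(\lambda))\le G^r(\alpha^\top\lambda)=\sum_j\lambda_jG^r(\alpha_j).$$

By (8), $G^r(\alpha_j)\le G^{2T}(\bar z\beta^{-T})\le\max\Theta$. So the vector with entries $\hat\alpha_j=\lceil G^r(\alpha_j)\rceil_\Theta$ is feasible in (9), and $\hat\alpha_j\le G^{r+1}(\alpha_j)$. Hence $\rho(\hat\alpha)\le G^{r+1}(\mathcal R_t(u))$, and also $\rho(\hat\alpha)\le\max\Theta$. The outer rounding in (9) costs one more application of $G$. This proves (10).

Since $z^*\le\bar z$, (10) and (8) give $\hat{\mathcal V}_0\le(1+\epsilon)z^*$. Apply Theorem 3(c) to the formula of $\hat{\mathcal R}_1$ on $[0,\max\Theta]\times X_1$. It returns $\hat z=\hat{\mathcal V}_0$ and a minimizer $\hat x_1$. The lower estimate gives $\mathcal R_1(\hat x_1)\le\hat z$. □

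## 5. Hardness and the Classification of Ambiguity Sets

In this section $T=p=1$ and $X_1=[0,1]$.

### 5.1 Expected recourse functions simulate circuits

A *max-circuit* with $k\ge1$ gates and fan-in $m$ computes

$$y^*_j(x)=\max_{1\le h\le m}a_{j,h}\big(x,y^*_1(x),\dots,y^*_{j-1}(x)\big),\quad j=1,\dots,k,\qquad f(x)=a_0(x,y^*(x)),$$

where $a_0$ and the $a_{j,h}$ are rational affine functions. ReLU networks are examples. The next lemma uses the familiar device of rapidly decreasing penalty weights. Each scenario makes one gate exact by a disjunction, and this lets the penalties cancel in the sum. As in Balas (1998), a disjunction is *facial* if each of its terms defines a face of the linear relaxation.

**Lemma 4.** *From a max-circuit, one can construct in polynomial time recourse functions $Q_0,\dots,Q_k$ that are finite on $[0,1]$ and satisfy $\sum_jQ_j=f$. Here $Q_0$ is the value of a linear program. Each other $Q_j$ is the value of a linear program with one facial disjunction of $m$ terms.*

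*Proof.* Let $A\ge1$ be an integer bounding the absolute values of all coefficients. Put $K=(1+A)^k$ and $w_i=(2kK)^{k+1-i}$. Let $P(x)=\{y:y_i\ge a_{i,h}(x,y)\text{ for all }i,h\}$, and define

$$Q_0(x)=\min\big\{a_0(x,y)+w^\top y:\ y\in P(x)\big\},$$

$$Q_j(x)=\min\Big\{w^\top y-(k+1)w_jy_j:\ y\in P(x),\ \bigvee_h\big(y_j\le a_{j,h}(x,y)\big)\Big\},\qquad j=1,\dots,k.$$

The $k+1$ objectives sum to $a_0(x,y)$, and $y^*=y^*(x)$ is feasible in each problem. It suffices to show that $y^*$ is optimal in each.

For $y\in P(x)$, let $e_i=y_i-\max_ha_{i,h}(x,y)\ge0$. Then $|y_i-y_i^*-e_i|\le A\sum_{l<i}|y_l-y^*_l|$. Induction gives $\sum_{l\le i}|y_l-y_l^*|\le(1+A)^{i-1}\sum_{l\le i}e_l$. Consequently,

$$|y_i-y_i^*-e_i|\le K\sum_{l<i}e_l,\qquad|a_0(x,y)-a_0(x,y^*)|\le K\sum_le_l.$$

Apart from $a_0$, the objective coefficient of $y_i$ is $w_i$, except that it is $-kw_i$ in problem $i$. In that problem the disjunction forces $e_i=0$. So in every problem, the objective at a feasible $y$ exceeds the objective at $y^*$ by at least

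$$\sum_ie_i\Big(w_i-K-kK\sum_{l>i}w_l\Big).$$

Each bracket is nonnegative, because $K+kK\sum_{l>i}w_l\le2kK(2kK)^{k-i}=w_i$. □

We encode PARTITION by iterating a zigzag map, a standard construction for neural networks (e.g., Telgarsky, 2016).

**Lemma 5.** *Consider a PARTITION instance with $n$ numbers and length $\ell$. Let $1\le r\le n$ and $m=2^{\lceil n/r\rceil}$. In time polynomial in $m$ and $\ell$, one can construct a max-circuit with at most $6r+1$ gates and fan-in $4m$ whose output $f$ is nonnegative on $[0,1]$. Its minimum on $[0,1]$ is zero if and only if the instance is solvable.*

*Proof.* Divide the numbers into $r$ groups of size at most $\lceil n/r\rceil$. List the signed sums of group $i$ as $b_{i,0},\dots,b_{i,m-1}$, repeating entries if necessary. The instance is solvable exactly when one entry can be chosen from each list so that the sum is zero.

Let $J_h=[\frac{2h}{2m},\frac{2h+1}{2m}]$ for $0\le h<m$. We use the following continuous piecewise linear functions on $[0,1]$:

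- $\zeta$ interpolates the values $0$ at even multiples of $1/(2m)$ and $1$ at odd multiples;
- $\pi$ is the distance to $\bigcup_hJ_h$;
- $\psi_i$ equals $b_{i,h}$ on $J_h$ and is affine on each remaining interval.

Each has at most $4m$ pieces. It is therefore a difference of two maxima of at most $4m$ affine functions, and costs two gates. With $s_1=x$ and $s_{i+1}=\zeta(s_i)$, put

$$f(x)=\Big|\sum_{i=1}^r\psi_i(s_i)\Big|+\sum_{i=1}^r\pi(s_i).$$

Then $f(x)=0$ exactly when each $s_i$ lies in some $J_{h_i}$ and $\sum_ib_{i,h_i}=0$. Since $\zeta$ maps each $J_h$ onto $[0,1]$, every sequence $(h_1,\dots,h_r)$ occurs for some $x$. □

### 5.2 Lower bounds

**Theorem 6** (Hardness Result)**.** *The two-stage DR-DP with one continuous first-stage variable and nonnegative costs is NP-hard in each of the following cases.*

*(a) The ambiguity set contains only the uniform distribution on finitely many scenarios, recourse is relatively complete, and each scenario has at most one disjunction, which is facial and has two terms.*

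*(b) The ambiguity set consists of all distributions on $[-1,1]$ with mean zero, and $|H|=4$.*

*Proof.* Adding a constant makes the costs nonnegative, so we may ignore that requirement.

(a) Apply Lemma 5 with $r=n$, and replace every gate by a chain of gates of fan-in two. Lemma 4 gives a stochastic program whose objective is $f/(k+1)$.

(b) Minimizing $s-x^2$, where $s$ and $x$ are two of the coordinates, over a rational polytope is NP-hard (Pardalos and Vavasis, 1991). After an affine change of $s$ and $x$, we may assume that $x\in[0,1]$ on the polytope. Let $\psi(x)$ be the least value of $s$ for a given $x$, and put

$$\mathcal Q(x,\xi)=\psi(x)+\max\big\{-x-|\xi-x+1|,\ -|\xi-x|\big\}.$$

Choosing the signs in the two absolute values writes $\mathcal Q$ in the form (1) with four terms. The maximum is at most $x(\xi-x)$, with equality at $\xi=x-1$ and at $\xi=x$. These two points support a distribution with mean zero. Hence $\mathcal R_1(x)=\psi(x)-x^2$. □

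Thus the FPTAS of Theorem 5 cannot be replaced by an exact polynomial algorithm unless P = NP. For finite supports, we can locate the boundary for each individual ambiguity set.

**Theorem 7** (Classification Result)**.** *Assume ETH. There is an absolute constant $\gamma>0$ with the following property. Let $\mathfrak P^0$ be any rational ambiguity polytope on a finite support, with sparsity $\kappa$. Suppose that an algorithm solves all two-stage DR-DPs with this ambiguity set and $X_1=[0,1]$ in time $O(L^s)$, where $s\ge1$. Then $s\ge\gamma\kappa$.*

*Consequently, for fixed $p,d\ge1$, the best exponent is $\Theta(\kappa)$. The two-stage problem over a class of such ambiguity sets is solvable in polynomial time if and only if $\kappa$ is bounded on the class.*

*Proof.* By the sparsification lemma (Impagliazzo et al., 2001) and the standard reduction from 3-SAT, ETH gives a constant $\gamma_0>0$ such that PARTITION has no algorithm with running time $2^{\gamma_0n}\ell^{O(1)}$.

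We shall take $\gamma\le1/8$, so we may assume that $\kappa\ge8$. Put $r=\lfloor(\kappa-2)/6\rfloor$, which is at least $\kappa/13$. Fix a vertex $\mu^*$ of $\mathfrak P^0$ with $\kappa$ positive entries. Fix also a rational vector $c$ with $c^\top\mu^*\ge c^\top\mu+1$ for every other vertex $\mu$.

Given a PARTITION instance with $n\ge r$, Lemmas 4 and 5 produce at most $6r+2\le\kappa$ recourse functions with sum $f$. Assign them to distinct scenarios in the support of $\mu^*$. Let $\tilde Q_j$ be the function assigned to scenario $j$ divided by $\mu^*_j$, and let $\tilde Q_j=0$ if no function is assigned.

Compute a number $M$ of polynomial size with $M\ge2|\tilde Q_j(x)|$ for all $j$ and all $x\in[0,1]$. Give scenario $j$ the cost $\tilde Q_j(x)+Mc_j$. Then $\mu^*$ is a worst-case distribution for every $x$, and

$$\mathcal R_1(x)=f(x)+Mc^\top\mu^*.$$

So the optimal value decides the PARTITION instance.

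The construction takes time $O((2^{n/r}\ell)^C)$ for an absolute constant $C$, with an implied factor depending on $\mathfrak P^0$. The assumed algorithm therefore solves PARTITION in time $2^{Csn/r}\ell^{O(1)}$. Hence $s\ge\gamma_0r/C\ge\gamma_0\kappa/(13C)$, and we may take $\gamma=\min\{1/8,\gamma_0/(13C)\}$.

The lower bound extends to every $p\ge1$ by adding unused variables. Theorem 4 gives the matching upper bound. □

**Remark 2.** *Theorem 3 fails if negation is allowed, unless P = NP. The proof of Lemma 4 also shows that $y^*$ is optimal in $\psi(x)=\min\{w^\top y:y\in P(x)\}$, so $f=Q_0-\psi$. Take the circuit of Lemma 5 with $r=n$. Its minimum is the value of a linear program of polynomial size, so it is either zero or larger than a computable $\eta=2^{-\mathrm{poly}(\ell)}$. Over $[0,1]$, the epigraph of $Q_0$ has a point outside the epigraph of $\psi+\eta$ exactly when the PARTITION instance is solvable. Thus deciding whether $D_1\setminus D_2\ne\emptyset$ is NP-hard for two lifted polyhedra in the plane.*

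## 6. Conclusion and Future Work

We studied DR-DPs with fixed numbers of stages, state variables and uncertain right-hand-side parameters, and with a recourse problem of arbitrary size in disjunctive normal form. In this setting, the robust problem is solvable in polynomial time. With nonnegative costs, the distributionally robust problem has an FPTAS for all ambiguity sets of types R and G. For two stages and a finite support, the sparsity of the extreme distributions determines the exponent of exact optimization up to a constant factor, assuming ETH.

The degrees of our polynomials grow rapidly with $T$, $p$ and $d$, and we make no claim of practical efficiency. One direction for future work is to generate the members of (3) on demand within a decomposition algorithm. Another is to treat conic terms. The argument of Theorem 2 uses only closedness and convexity of the sets $D_i$, but Lemma 3 uses rational polyhedral data to choose $\eta$.

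## References

Averkov G, Weismantel R. Transversal numbers over subsets of linear spaces. Advances in Geometry 2012;12(1):19–28.

Balas E. Disjunctive programming: Properties of the convex hull of feasible points. Discrete Applied Mathematics 1998;89:3–44.

Bansal M, Mehrotra S. On solving two-stage distributionally robust disjunctive programs with a general ambiguity set. European Journal of Operational Research 2019;279(2):296–307.

Basu S, Pollack R, Roy MF. On the combinatorial and algebraic complexity of quantifier elimination. Journal of the ACM 1996;43(6):1002–45.

Bertsimas D, Caramanis C. Finite adaptability in multistage linear optimization. IEEE Transactions on Automatic Control 2010;55(12):2751–66.

Björner A. Topological methods. In: Handbook of Combinatorics. Elsevier; 1995. p. 1819–72.

Buchheim C. On the complexity of two-stage stochastic linear optimization with small second stage. 2026; arXiv:2605.25028.

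Cardinal J, Goaoc X, Wajsbrot S. Hitting and covering affine families of convex polyhedra, with applications to robust optimization. In: Mathematical Foundations of Computer Science (MFCS). 2025.

Chen Z, Sim M, Xiong P. Robust stochastic optimization made easy with RSOME. Management Science 2020;66(8):3329–39.

de Silva V, Ghrist R. Coordinate-free coverage in sensor networks with controlled boundaries via homology. International Journal of Robotics Research 2006;25(12):1205–22.

Hillestad RJ, Jacobsen SE. Reverse convex programming. Applied Mathematics and Optimization 1980;6:63–78.

Hoffman AJ. Binding constraints and Helly numbers. Annals of the New York Academy of Sciences 1979;319:284–8.

Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 2001;63(4):512–30.

Kedad-Sidhoum S, Medvedev A, Meunier F. Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. 2023; arXiv:2305.05399.

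Lenstra HW. Integer programming with a fixed number of variables. Mathematics of Operations Research 1983;8(4):538–48.

Matoušek J. Lectures on Discrete Geometry. Springer, 2002.

Murty KG. Computational complexity of parametric linear programming. Mathematical Programming 1980;19:213–9.

Papadimitriou CH, Yannakakis M. On the approximability of trade-offs and optimal access of web sources. In: Foundations of Computer Science (FOCS). 2000. p. 86–92.

Pardalos PM, Vavasis SA. Quadratic programming with one negative eigenvalue is NP-hard. Journal of Global Optimization 1991;1:15–22.

Poss M, Kurtz J, Goerigk M, Henke D. The complexity landscape of robust (integer) linear programming. 2026; arXiv:2608.21574.

Schrijver A. Theory of Linear and Integer Programming. Wiley, 1986.

Shapiro A. On duality theory of conic linear problems. In: Semi-Infinite Programming: Recent Advances. Kluwer; 2001. p. 135–65.

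Telgarsky M. Benefits of depth in neural networks. In: Conference on Learning Theory (COLT). 2016. p. 1517–39.

Ueing U. A combinatorial method to compute a global solution of certain non-convex optimization problems. In: Lootsma FA, editor. Numerical Methods for Non-linear Optimization. Academic Press; 1972. p. 223–30.
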